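# ON THE DEPENDENCE OF OPTIMAL POLICIES ON RETURNS AND ON TRANSITIONS IN RANDOM MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

A decision maker who does not know a Markovian Decision Process (M. D. P.) exactly will usually solve an estimate of it. Kobayashi, Fujikawa and Kurano [1] gave conditions under which this procedure is consistent. In a replacement problem they found that a very poor estimate of the transitions already gave the right policy. They ended with the informal conjecture that, as a rule, the returns do more than the transition probabilities to decide which policy is optimal.

Later work has measured the effect of transition errors to first order [2] and in the worst case [3], [4], [5]. In the worst case the transitions are the harder part to learn, so the conjecture has to be read as a statement about typical processes. Random processes have long served as test problems [6], and their values have been studied for deterministic motion [7], [8]. We know of no earlier theorem that compares the two sources of error in them.

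We shall give the conjecture a precise form and find the threshold at which it changes from true to false. Take any finite M. D. P. and replace each state by a class of $N$ states. Choose the successors at random within the prescribed classes, and add independent standard normal variables to the returns. In the estimate, a fraction of the transition rows and a fraction of the returns are drawn afresh. The original M. D. P., which describes the classes, is not altered. Let $\theta$ be the squared discount factor times the largest sum of squared probabilities in a row. As $N\to\infty$ we obtain the following.

1. If $\theta\le 1/2$, wrong rows change no more optimal decisions than the same fraction of wrong returns, whatever that fraction is.
2. If rows and returns are wrong at the same rate, correcting the returns alone leaves at most the fraction $\theta$ of the loss.
3. The threshold $1/2$ and the constant $\theta$ are best possible, already in the discounted case. Statement 2 can fail for returns that are not normal.

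Statements 1 and 2 hold in the discounted case without further conditions. They hold in the average case if the original M. D. P. is communicating, has at least two actions everywhere, and has no deterministic row. With $b$ equally likely successors $\theta\le 1/b$, so two successors suffice however long the horizon.

Measuring dependence by resampling is the method of [9], and the passage to a recursion on a tree follows [10]. We also use the concordance order [11] and a change of variables of Kac–Rice type [12]. The Gaussian isoperimetric, Efron–Stein, Hoeffding and bounded difference inequalities can be found in [13].

## § 2. Markovian Decision Processes.

In this section we define the random processes and their optimal policies.

A *skeleton* consists of classes $i=1,\dots,n$, non-empty sets $A_i$ of at most $K$ actions and, for each $a\in A_i$, a mean return $m(i,a)$ and a list of at most $b$ *branches*. We take the bounds $K,b\ge2$. Branch $j$ has a weight $w_j=w_j(i,a)>0$ and a destination class $i_j=i_j(i,a)$, with $\sum_jw_j=1$. Several branches may have the same destination. Every finite M. D. P. is a skeleton.

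The state space $S$ is the disjoint union of sets $S_1,\dots,S_n$ of $N$ states each. Let $u_i$ and $u$ be the uniform laws on $S_i$ and $S$. For $s\in S_i$ and $a\in A_i$ take, all independently, a standard normal *noise* $\xi(s,a)$ and successors $\sigma_j(s,a)$ with laws $u_{i_j}$. Put

$$r(s,a)=m(i,a)+\xi(s,a),\qquad Q(s'/s,a)=\sum_j w_j\,1\{\sigma_j(s,a)=s'\}.$$

We call $\sigma(s,a)=(\sigma_j(s,a))_j$ a *row*. Any common positive variance of the noises reduces to this case by scaling.

Let $0<\alpha\le1$, where $\alpha=1$ stands for the average case. A non-randomized stationary policy $f$ has a transition matrix $Q_f$. Its *occupation measure* $d_f$ is $(1-\alpha)\sum_{t\ge0}\alpha^tuQ_f^t$ if $\alpha<1$, and the Cesàro limit of $uQ_f^t$ if $\alpha=1$. Functions of $(s,a)$ are integrated at $a=f(s)$. The return of $f$ is $J(f)=d_fr$, and $J^*=\max_fJ(f)$.

The optimality equation is

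$$x(s,a)=r(s,a)+\alpha\,Qh(s,a),\qquad h(s)+\gamma=\max_a x(s,a),\tag{2.1}$$

normalized by $\gamma=0$ if $\alpha<1$ and by $uh=0$ if $\alpha=1$. Given a solution, a policy that maximizes $x(s,\cdot)$ is optimal from every state, and $J^*=\gamma+(1-\alpha)uh$. We call it *the* optimal policy, breaking ties by a fixed rule. For $\alpha=1$ the solution may be absent or not unique, and we then select an optimal policy by a fixed rule. This event will turn out to be negligible.

## § 3. Estimated and True Markovian Decision Processes.

The process of § 2 is the True M. D. P., with optimal policy $f$. The Estimated M. D. P. with error rates $(\varepsilon,\delta)$ is obtained by redrawing each row with probability $\varepsilon$ and each noise with probability $\delta$, all independently. Its data and optimal policy are written $Q',r',\xi',f'$. The two processes are exchangeable. In particular, given the estimate, the true process arises from it by the same operation.

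We measure the damage by the proportion of wrong decisions and by the loss of return in the true process:

$$D_N(\varepsilon,\delta)=E\,u\{s:f'(s)\ne f(s)\},\qquad L_N(\varepsilon,\delta)=E\,[J^*-J(f')].$$

Their limits as $N\to\infty$, with the skeleton and $\alpha,\varepsilon,\delta$ fixed, are denoted by $D$ and $L$. In these terms the conjecture of [1] reads $D(\varepsilon,0)\le D(0,\varepsilon)$. Put

$$\kappa=\max_{i,a}\sum_jw_j(i,a)^2,\qquad\theta=\alpha^2\kappa,\qquad\tau=\frac1{1-\theta}.$$

We always have $\theta<1$ below. Note that $1+\theta\tau=\tau$, and that $\theta\tau\le1$ exactly when $\theta\le1/2$.

## § 4. Comparison of Errors in Transitions with Errors in Returns.

We first describe the limiting object. The tree $T_i$ has a root $o$ of class $i$. For each of its actions $a$, a vertex $v$ carries an independent noise $\xi(v,a)$ and has one child $v(a,j)$ of class $i_j$ for each branch. Following all rows from a state of $S_i$ labels $T_i$ with states. We call this the *unfolding* from that state. Expectation on $T_i$ is written $E_i$.

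Let $p(v)$ be the product of the weights on the path to $v$. A *plan* chooses an action at every vertex. The vertices of depth $t$ reached by a plan satisfy

$$\sum p(v)=1,\qquad\sum p(v)^2\le\kappa^t.\tag{4.1}$$

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $\mathcal G(c)$ be the set of laws of $g(Z)$ with $g$ non-decreasing and $\sqrt c$-Lipschitz. It is closed under weak limits, and its members have variance at most $c$.

### 4.1. Discounted Case $\alpha\in(0,1)$.

THEOREM 1. *Let $\alpha<1$ and let the skeleton be arbitrary. The limit $D(\varepsilon,\delta)$ exists, and so does $L(\varepsilon,\delta)$ for $\varepsilon>0$.*

(i) *If $\theta\le1/2$ and $0\le\delta\le\varepsilon\le1$, then $D(\varepsilon,\delta)\le D(\delta,\varepsilon)$. In particular $D(\varepsilon,0)\le D(0,\varepsilon)$.*

(ii) *For $0<\varepsilon\le1$ we have $L(\varepsilon,0)\le\theta\,L(\varepsilon,\varepsilon)$.*

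Part (i) says that, of two error rates, the larger is better borne by the transitions. The proof rests on three lemmas.

LEMMA 1. (i) *If $H_1,\dots,H_k$ are independent with laws in $\mathcal G(c)$ and $F$ is $\ell$-Lipschitz on $R^k$, then the law of $F(H_1,\dots,H_k)$ is in $\mathcal G(c\ell^2)$.*

(ii) *Let $\xi,Y,\Theta$ be independent, with $\xi$ standard normal, the law of $Y$ in $\mathcal G(c)$, and $\Theta\in[-\infty,\infty)$. Then*

$$E[\,Y-EY;\ \xi+Y>\Theta\,]\le c\,E[\,\xi;\ \xi+Y>\Theta\,],$$

*with equality if $Y$ is normal with variance $c$.*

PROOF. (i) The variable is an $\ell\sqrt c$-Lipschitz function of a standard normal vector. Gaussian isoperimetry gives $\Pr(F\le y+\ell\sqrt c\,z)\ge\Phi(\Phi^{-1}(\Pr(F\le y))+z)$ for $z\ge0$. Hence its quantile function composed with $\Phi$ is $\ell\sqrt c$-Lipschitz.

(ii) Let $Y=g(Z)$ and $G(y)=E\Phi(y-\Theta)$. The left side is $\mathrm{Cov}(Y,G(Y))$ and the right side is $cEG'(Y)$. Both $\sqrt c\,z-g(z)$ and $G(g(z))$ are non-decreasing, so

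$$\mathrm{Cov}(Y,G(Y))\le\sqrt c\,\mathrm{Cov}(Z,G(g(Z)))=\sqrt c\,E[G'(Y)g'(Z)]\le c\,EG'(Y).$$

If $g'=\sqrt c$, both steps are equalities. ∎

For two random pairs with the same marginals, write $\succeq$ if the first has the larger joint distribution function everywhere. This order is preserved by positive scaling, by mixing, and by taking the coordinatewise sum or maximum with an independent pair. Among pairs whose two marginals are the law of $Y$, the pair $(Y,Y)$ is largest.

LEMMA 2. *Let $\xi,\xi^*,Y,Y^*$ be independent, the first two standard normal and the last two with a common law in $\mathcal G(1)$. Then*

$$(\xi+Y,\ \xi+Y^*)\succeq(\xi+Y,\ \xi^*+Y).$$

PROOF. Let $Y=g(Z)$, and put $U_y(z)=\Pr(z+Y\le y)$ and $V_y(z)=\Phi(y-g(z))$. These are non-increasing, and $EU_y(Z)=EV_y(Z)$. The two distribution functions at $(y,y')$ are $E[U_yU_{y'}(Z)]$ and $E[V_yV_{y'}(Z)]$.

Let $z_0$ solve $z_0+g(z_0)=y$. Since $g$ is non-decreasing and 1-Lipschitz,

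$$U_y(z)\ge\Phi(2z_0-z)\ge V_y(z)\qquad\text{for }z<z_0,$$

and both inequalities are reversed for $z>z_0$. For every bounded non-increasing $W$ it follows that

$$E[(U_y-V_y)W(Z)]=E[(U_y-V_y)(Z)\,(W(Z)-W(z_0))]\ge0.$$

Using this twice gives $E[U_yU_{y'}]\ge E[V_yU_{y'}]\ge E[V_yV_{y'}]$. ∎

The finite processes enter only through three properties, which we state for all $\alpha\le1$.

**(P1)** There are a constant $\gamma$ and variables $h(v)$ on the trees, with laws in $\mathcal G(\tau)$, such that

$$h(v)+\gamma=\max_aX(v,a),\qquad X=m+\xi+Y,\qquad Y(v,a)=\alpha\sum_jw_jh(v(a,j)).$$

Here $h(v)$ is a function of the noises at and below $v$, and the function depends only on the class of $v$. We put $c_i=E_ih(o)$ and $\bar c=n^{-1}\sum c_i$.

**(P2)** Let $G$ be a bounded continuous function of the values of $\xi$ and $x$ on finitely many levels of the unfolding. Its average over the starting states in $S_i$ converges in probability to $E_iG(\xi,X)$. Also $EJ^*\to\gamma+(1-\alpha)\bar c$.

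**(P3)** Let $\varepsilon>0$, $\bar Q(\cdot/s,a)=\sum_jw_ju_{i_j}$ and $M=(1-\varepsilon)Q'_{f'}+\varepsilon\bar Q_{f'}$. Let $d$ and $\bar d$ be the occupation measures of $Q_{f'}$ and $M$. Then $E[dF-\bar dF]\to0$ for $F=r'$ and for $F=\xi'$.

Ties on the tree have probability zero, so (P2) also covers bounded functions involving the maximizing actions. By Lemma 1, (P1) puts the law of $Y(v,a)$ in $\mathcal G(\theta\tau)$. It also gives

$$E_i\max_{\rm plans}\sum_{\text{depth }t}p(v)|h(v)|\le C+\sum_{k=1}^t(K\tau\kappa^k)^{1/2}.\tag{4.2}$$

Indeed, this maximum is the largest of at most $K$ weighted averages of the corresponding maxima of depth $t-1$. Each average has variance at most $\tau\kappa^t$, by (4.1) and Lemma 1.

LEMMA 3. *If $\alpha<1$, then* (P1), (P2) *and* (P3) *hold.*

PROOF. The optimal $k$-step discounted return $h_k$ on the tree is a maximum over plans of affine functions of the noises. By (4.1) it is $\sqrt\tau$-Lipschitz. The difference $|h_{k+1}-h_k|$ is at most $\alpha^k$ times the largest $|r|$ at depth $k$, so its $L^2$ norm is $O(\alpha^k\sqrt{k+1})$. Thus $h_k$ converges, and the limit satisfies (P1) with $\gamma=0$.

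In the finite process $E\max r^2=O(\log N)$. Take $k=\lceil(\log\log N)^2\rceil$. Stopping after $k$ steps changes all values by at most $\alpha^k\max|r|/(1-\alpha)$, which tends to zero in $L^2$. The unfoldings to depth $2k$ from two independent uniform states contain a repeated state with probability at most $N^{-1+o(1)}$. So the averages in (P2) have the right limiting mean and vanishing variance, and $EJ^*$ has the stated limit.

For (P3), condition on the estimate and reveal the true rows as the $f'$-walk meets them. Until it first revisits a state, the walk is a Markov chain with matrix $M$. A revisit within $k$ steps has probability at most $N^{-1+o(1)}$, and the later steps are negligible as before. ∎

PROOF OF THEOREM 1. We write the proof so that it applies in § 4.2 as well.

(i) Given the noises at depth less than $k$, the variable $X(o,a)$ has variance at most $\tau\theta^k$, by (4.1) and Lemma 1. Let $a_k$ maximize its conditional mean. The probability that $a_k$ differs from the optimal action at $o$ is at most some $e_k\to0$. By (P2), the rule $a_k$ applied to the unfolding from a uniform state $s$ differs from $f(s)$ with probability at most $e_k+o(1)$. The same holds for the estimate.

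The two unfoldings from $s$ converge in law to a pair of trees with a shared root. At a shared vertex, each noise is common with probability $1-\delta$ and independent otherwise. The children under each action are shared with probability $1-\varepsilon$, and otherwise carry independent subtrees.

At depth $k$ put fresh values with the laws of $h$, using the same value in both trees at a shared vertex, and compute upwards by (P1). Let $D^{(k)}(\varepsilon,\delta)$ be the probability that the two root decisions differ, the root class being uniform. Then $|D_N-D^{(k)}|\le4e_k+o(1)$. Hence $D$ exists and equals $\lim_kD^{(k)}$.

We claim that at a shared vertex of any class and depth, the pair $(h,h')$ under the rates $(\varepsilon,\delta)$ is $\succeq$ the pair under $(\delta,\varepsilon)$. At depth $k$ they have the same law. Higher up, the pair $(X-m,X'-m)$ for one action is a mixture of

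$$(\xi+Y,\xi+Y'),\quad(\xi+Y,\xi+Y^*),\quad(\xi+Y,\xi^*+Y'),\quad(\xi+Y,\xi^*+Y^*)$$

with weights $(1-\varepsilon)(1-\delta)$, $\varepsilon(1-\delta)$, $(1-\varepsilon)\delta$ and $\varepsilon\delta$. Here $(Y,Y')$ comes from shared children, and stars denote independent copies.

Exchanging $\varepsilon$ and $\delta$ has two effects. By induction it lowers $(Y,Y')$, and so it lowers the first and third pairs. It also moves the weight $\varepsilon-\delta$ from the second pair to the third. Since $\theta\tau\le1$, Lemma 2 gives

$$(\xi+Y,\xi+Y^*)\succeq(\xi+Y,\xi^*+Y)\succeq(\xi+Y,\xi^*+Y').$$

So the exchange lowers the pair $(X,X')$ of every action. These pairs are independent, and taking maxima proves the claim.

Finally consider the event that both trees choose $a$ at the root. Given the other pairs, it is an upper quadrant for the pair of $a$, and a lower quadrant or empty for the pair of any other action. Lowering the pairs one at a time therefore lowers its probability. Summing over $a$ gives $D^{(k)}(\varepsilon,\delta)\le D^{(k)}(\delta,\varepsilon)$.

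(ii) Given the estimate and $Q$, the mean of $r$ is $r'-\delta\xi'$. By (P3),

$$L_N(\varepsilon,\delta)=EJ^*-E\,\bar dr'+\delta\,E\,\bar d\xi'+o(1).\tag{4.3}$$

Put $\beta=\alpha(1-\varepsilon)$, and let $q_l(s,a)$ be the total weight of the branches into class $l$. From $\bar d=(1-\alpha)u+\alpha\bar dM$ we get

$$\bar d=\sum_i\omega_i(1-\beta)\sum_{t\ge0}\beta^tu_i(Q'_{f'})^t,\qquad(1-\beta)\omega_l=\frac{1-\alpha}n+\alpha\varepsilon\,\bar dq_l,$$

where $\omega$ is a probability vector.

Let $(v_t,a_t)$ be the walk on the tree that takes optimal actions and chooses branches according to their weights. Put $\langle F\rangle_i=(1-\beta)\sum_t\beta^tE_iF(v_t,a_t)$. For $F=r,\xi,q_l$, the integral of $F$ in the estimate against $(1-\beta)\sum_t\beta^tu_i(Q'_{f'})^t$ converges in $L^1$ to $\langle F\rangle_i$. This follows from (P2), because the largest $|r|$ on $t$ levels of an unfolding has second moment $O(t+1)$. The limiting equation

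$$(1-\beta)\omega_l=\frac{1-\alpha}n+\alpha\varepsilon\sum_i\omega_i\langle q_l\rangle_i\tag{4.4}$$

has exactly one probability solution. For $\alpha<1$ this is because $\alpha\varepsilon<1-\beta$. For $\alpha=1$ and a communicating skeleton, the stochastic matrix $(\langle q_l\rangle_i)$ is irreducible, since every root action is optimal with positive probability. So $\omega$ converges in probability to this solution, which we again call $\omega$. Write $\langle F\rangle=\sum_i\omega_i\langle F\rangle_i$.

Let $\bar Y(v,a)=\alpha\sum_jw_jc_{i_j}$ be the unconditional mean of $Y(v,a)$. The series below converge by (4.2). Since $EY(v_t,a_t)=\alpha Eh(v_{t+1})$, equation (4.4) gives

$$\langle h\rangle=(1-\beta)\sum_i\omega_ic_i+(1-\varepsilon)\langle Y\rangle=(1-\alpha)\bar c+\varepsilon\langle\bar Y\rangle+(1-\varepsilon)\langle Y\rangle.$$

Also $\langle r\rangle=\gamma+\langle h\rangle-\langle Y\rangle$ by (P1). Substituting in (4.3), we find

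$$L(\varepsilon,\delta)=\varepsilon\langle Y-\bar Y\rangle+\delta\langle\xi\rangle,\tag{4.5}$$

and the brackets do not depend on $\delta$.

Fix a pair $(v,a)$, and consider the event that $a$ and all actions on the path to $v$ are optimal. Raising $X(v,a)$ raises the values along that path and leaves their competitors unchanged. So the event has the form $\{\xi(v,a)+Y(v,a)>\Theta\}$, where $\Theta$ is independent of $\xi(v,a)$ and $Y(v,a)$. Apply Lemma 1 (ii) with $c=\theta\tau$, multiply by $p(v)$ and the weights in $\langle\cdot\rangle$, and sum. This gives

$$\langle Y-\bar Y\rangle\le\theta\tau\langle\xi\rangle.\tag{4.6}$$

By (4.5), $L(\varepsilon,0)\le\theta\tau\,[L(\varepsilon,\varepsilon)-L(\varepsilon,0)]$. Since $1+\theta\tau=\tau$, this is (ii). ∎

### 4.2. Average Case.

Let $\alpha=1$, so that $\theta=\kappa$. We assume the following.

(A) Every class can be reached from every class along branches of the skeleton.

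(B) Every class has at least two actions, and every action has at least two branches.

THEOREM 2. *Under conditions* (A) *and* (B), *all conclusions of Theorem 1 hold for $\alpha=1$.*

We have to verify (P1)–(P3), and there is now no discount to remove the influence of distant states. We shall truncate the optimality equation, bound the joint law of its solution and the rows, and then show that the truncation is idle.

We write w.h.p. for "with probability $1-O(N^{-c})$ for some $c>0$". Since $E\max r^2=O(\log N)$, exceptional events of this size do not affect our expectations. Five lemmas are needed. The first is of a standard kind; compare [14].

LEMMA 4. *The following hold w.h.p.*

(i) *$\max|\xi|\le\log N$, and at most $\log N$ branches end at any state.*

(ii) *Every set $U$ of at most $\eta'N$ states contains both ends of at most $(1+\eta)|U|$ branches. Here $\eta>0$ is given and $\eta'=\eta'(\eta)>0$.*

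(iii) *For some constant $c_0>0$, every invariant law of every $Q_f$ gives each state mass at most $N^{-c_0}$.*

PROOF. Part (i) follows from normal and binomial tail bounds. Part (ii) fails for some set of size $k$ with probability at most $\binom{nN}k2^{Kbk}(k/N)^{(1+\eta)k}\le(C(k/N)^\eta)^k$. For small $\eta'$, the sum over $k\le\eta'N$ is $O(N^{-\eta/2})$.

For (iii) let $\ell=\lfloor\log N/(5\log Kb)\rfloor$. Exploring $\ell$ steps from a state reveals $O(N^{1/5})$ branches. The probability that two of them end at states already found is $O(N^{-6/5})$. So w.h.p., from every state, at most one does. A path of length $\ell$ is then determined by its endpoints and by the number of times it uses that branch. Every weight is at most $\sqrt\kappa<1$, so all entries of $Q_f^\ell$ are at most $(\ell+1)\kappa^{\ell/2}$. ∎

Call $(\gamma,\mu_1,\dots,\mu_n)$ a *fixed point* if the $\mu_i$ are in $\mathcal G(\tau)$, their means sum to zero, and

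$$\max_a\Big\{m(i,a)+\xi_a+\sum_jw_jH_{a,j}\Big\}-\gamma\tag{4.7}$$

has law $\mu_i$ when all variables are independent and $H_{a,j}$ has law $\mu_{i_j}$.

LEMMA 5. *A fixed point yields variables $h(v)$ with laws $\mu_i$ that satisfy* (P1). *There is at most one fixed point.*

PROOF. Put independent values with the laws $\mu_i$ at depth $k$ and compute upwards. The conditional mean of the root value given the noises is a martingale in $k$, bounded in $L^2$. By Lemma 1 it differs from the root value by at most $(\tau\kappa^k)^{1/2}$ in $L^2$. Its limit is the required $h(o)$.

Let $(\gamma,h)$ and $(\tilde\gamma,\tilde h)$ come from two fixed points, on the same tree. Let $(v_t,a_t)$ be the optimal walk for $h$. Let $\Delta(v)\ge0$ be the amount by which $\tilde X$ at the $h$-optimal action falls short of $\max_a\tilde X(v,a)$. Summing both recursions along the walk gives

$$k(\tilde\gamma-\gamma)=\sum_{t<k}E\Delta(v_t)+E(\tilde h-h)(v_k)-E(\tilde h-h)(o).$$

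The last two terms are bounded, by (4.2). Hence $\tilde\gamma\ge\gamma$, and by symmetry $\tilde\gamma=\gamma$. It follows that $\sum_tE\Delta(v_t)<\infty$.

Whether the path to $v$ is optimal depends on the subtree at $v$ only through $h(v)$, and it does so monotonically. So there are non-decreasing functions $\rho_{t,i}$ such that, for functions $F\ge0$ of a subtree,

$$E[F(v_t);\ v_t\text{ has class }i]=E_i[\rho_{t,i}(h(o))F(o)].$$

By (4.2) there is $y_0$ with $\Pr(h(v_t)\le y_0)\ge1/2$ for all $t$. Thus for each $t$ some class has $\rho_{t,i}(y_0)\ge1/(2n)$, and

$$E\Delta(v_t)\ge\frac1{2n}\min_iE_i[\Delta(o);\ h(o)\ge y_0].$$

The minimum must therefore be zero.

Call a class *rigid* if the root differences $Y(o,a)-\tilde Y(o,a)$ all equal one constant almost surely. A class attaining the minimum is rigid. Otherwise two of these independent differences would be unequal with positive probability. The root noises are independent of them and have a positive density, so they would produce $\Delta(o)>0$ and $h(o)\ge y_0$ with positive probability.

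If a class is rigid, then $h-\tilde h$ is constant on each of its destination classes, because a constant sum of independent variables has constant terms. A class on which $h-\tilde h$ is constant is in turn rigid, as one sees by taking one root noise large. By (A) all classes are rigid. The constant values $z_i$ of $h-\tilde h$ then satisfy $z_i=\sum_jw_jz_{i_j}$ for every action. By (A) they are equal, and they sum to zero. ∎

Let $B=N^c$, where $c\in(0,1/10)$ is a small constant fixed in Lemma 7. Let $\psi$ be truncation to $[-B,B]$. For an array $x=(x(s,a))$ put $\gamma_x=u(\max_ax)$ and $h_x=\max_ax-\gamma_x$. By Brouwer's theorem, the truncated equation

$$x=r+Q\psi(h_x)\tag{4.8}$$

has a solution.

Let $\hat h_x$ be $\psi(h_x)$ rounded towards zero to a multiple of $N^{-1/2}$. For fixed $x$, let $\lambda_{x,i,a}$ be the density of $m(i,a)+Z+\sum_jw_j\hat h_x(\sigma_j)$, where $\sigma$ is a fresh row. Let $\Pr_x$ be the law under which the rows are independent and row $(s,a)$ has density

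$$\varphi\Big(x(s,a)-m(i,a)-\sum_jw_j\hat h_x(\sigma_j)\Big)\Big/\lambda_{x,i,a}(x(s,a))\tag{4.9}$$

with respect to its original law.

Let $\mathcal X$ be the set of arrays with $\max|x|\le2B$ and the following property. On each $S_i$, the empirical distribution function of the vectors $x(s,\cdot)$ is uniformly within $N^{-1/10}$ of the distribution function of $\prod_a\lambda_{x,i,a}$.

LEMMA 6. *Let $\mathcal E$ be a Borel set of pairs $(x,\sigma)$ with $\Pr_x((x,\sigma)\in\mathcal E)\le\exp(-N^{3/4})$ for all $x\in\mathcal X$. Then w.h.p. every solution $x$ of* (4.8) *lies in $\mathcal X$ and satisfies $(x,\sigma)\notin\mathcal E$.*

PROOF. For fixed $\sigma$, the map $\Xi(x)=x-m-Q\psi(h_x)$ is piecewise affine, and (4.8) says that $\Xi(x)=\xi$. On each piece, the identity $\det(I-UV)=\det(I-VU)$ reduces the Jacobian to

$$\det(I-P+P\mathbf 1u)=\det(I-P)+u\,\mathrm{adj}(I-P)P\mathbf1.$$

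Here $P$ is the matrix of the maximizing policy, with the columns of truncated states set to zero.

For a substochastic $P$, the determinant and all cofactors of $I-P$ lie in $[0,1]$. Indeed, if $R=(I-P)^{-1}$ exists, then $R(s,s)\ge1$ and $0\le R(s',s)\le R(s,s)$. Cramer's rule and induction on the size give the claim, and the singular case follows by continuity. So the Jacobian lies in $[0,nN+1]$.

Let $\mathcal F=\mathcal E\cup\{x\notin\mathcal X\}$. By change of variables, the probability that $\max|\xi|\le\log N$ and some solution has $(x,\sigma)\in\mathcal F$ is at most

$$(nN+1)\,E_\sigma\int1\{(x,\sigma)\in\mathcal F,\ \max|\Xi(x)|\le\log N\}\prod_{s,a}\varphi(\Xi(x)(s,a))\,dx.$$

On this domain $\max|x|\le2B$, and replacing $\psi(h_x)$ by $\hat h_x$ changes the product by a factor $\exp O(\sqrt N\log N)$. By (4.9) the bound becomes

$$e^{O(\sqrt N\log N)}\int_{\max|x|\le2B}{\Pr}_x((x,\sigma)\in\mathcal F)\prod_{s,a}\lambda_{x,i,a}(x(s,a))\,dx.$$

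The densities $\lambda_{x,i,a}$ depend on $x$ only through the empirical laws of $\hat h_x$ on the classes. These laws take at most $\exp O(B\sqrt N\log N)$ values. For a fixed value, the product is the probability density of independent coordinates, identically distributed for each $(i,a)$. Under that density the inequality defining $\mathcal X$ fails with probability at most $\exp(-N^{3/4})$, by Hoeffding's inequality on a grid of $N$ quantiles per coordinate. For large $N$ the whole expression is thus at most $\exp(N^{2/3}-N^{3/4})$. ∎

In particular $\mathcal X$ is non-empty for large $N$. Let $\mu_x$ be the $n$-tuple of empirical laws of $h_x$ on the classes. We give such tuples the largest of the $n$ Wasserstein distances $W_1$.

LEMMA 7. *If $c$ is small enough, a fixed point exists, and $(\gamma_x,\mu_x)$ converges to it uniformly over $x\in\mathcal X$.*

PROOF. For a tuple $\mu$, define $\Gamma\mu$ by (4.7) with $\psi(H_{a,j})$ in place of $H_{a,j}$, choosing the constant so that the means sum to zero. This map is $2K$-Lipschitz.

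Let $x\in\mathcal X$. Use the defining inequality on the diagonal and integrate over $[-2B,2B]$; the normal tails outside are negligible. This shows that $\mu_x$ is within $O(BN^{-1/10})$ of $\Gamma\mu_x$, and that the subtracted constant is $\gamma_x+o(1)$. Take $k=\lceil4\log B/\log(1/\kappa)\rceil$. The distance from $\mu_x$ to $\Gamma^k\mu_x$ is $O((2K)^kBN^{-1/10})$. We fix $c$ so small that this tends to zero.

A component of $\Gamma^k\mu_x$ is the law of a function $F$ of the noises at depth less than $k$ and of independent values in $[-B,B]$ at depth $k$. Since $\psi$ is monotone, $F$ is a maximum over plans. The function belonging to a plan involves only the variables that the plan reaches, and is $p(v)$-Lipschitz in a variable at $v$. So $F$ is $\sqrt\tau$-Lipschitz in the noises.

Let $F^{(v)}$ be the result of redrawing the value at a vertex $v$ of depth $k$. This lowers $F$ by at most $2Bp(v)$, and does not lower it if $v$ is outside the optimal plan. Given the noises, the Efron–Stein inequality yields

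$$\mathrm{Var}\,F\le E\sum_v(F-F^{(v)})_+^2\le4B^2\kappa^k\le4B^{-2}.$$

So $F$ is close to its conditional mean, whose law is in $\mathcal G(\tau)$. Every component of $\mu_x$ is therefore within $o(1)$ of $\mathcal G(\tau)$.

Next we bound the means $y_i$ of these components, which sum to zero. The fluctuations about the means are bounded in $L^1$, so

$$y_i+\gamma_x=\max_a\sum_jw_j\psi(y_{i_j})+O(1).$$

The class with the largest mean shows that $\gamma_x$ is bounded above. Put $z_i=\psi(y_i)-\psi(\min_ly_l)\ge0$. If $z_i$ is bounded, then $y_i$ is bounded above, so $y_i\le\psi(y_i)$. The last display then gives $\sum_jw_jz_{i_j}\le z_i+O(1)$ for every action. Starting from a class with $z_i=0$ and using (A), we find that all $z_i$ are bounded. Hence all $y_i$, and $\gamma_x$, are bounded.

Any sequence of arrays in $\mathcal X$ with $N\to\infty$ thus has a subsequence along which $(\gamma_x,\mu_x)$ converges, with limit laws in $\mathcal G(\tau)$. Since $B\to\infty$, the limit is a fixed point. It is unique by Lemma 5. ∎

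LEMMA 8. *W.h.p. equation* (2.1) *has exactly one solution, and this solution also solves* (4.8).

PROOF. Work on the events of Lemmas 4 and 6. Let $x$ solve (4.8), and let $f$ maximize $x$. We show that $\max|h_x|<B$, so that $x$ solves (2.1).

Suppose that $h_x(s_0)\ge B$, and put $z=B-\psi(h_x)$. (If $h_x(s_0)\le-B$, use $z=B+\psi(h_x)$.) Then $0\le z\le2B$, $z(s_0)=0$, and $Q_fz\le z+2\log N$. The last inequality is trivial where $z=2B$ and follows from (4.8) elsewhere. Hence

$$Q_f^tz(s_0)\le2t\log N.\tag{4.10}$$

Let $p(s)$ be the largest product of weights along an $f$-path from $s_0$ to $s$. Put $p_0=N^{-1-c/2}$ and $U=\{s:p(s)\ge p_0\}$. Choose $\zeta<1$ with $\zeta(1+c/2)>1$. By (B) there is $\eta\in(0,1)$ such that $\sum_jw_j^\zeta\ge1+2\eta$ for every action. Let $\eta'$ be as in Lemma 4.

We claim that $|U|>\eta'N$. If not, Lemma 4 (ii) gives, for every $y\ge p_0$,

$$\#\{(s,j):p(s)w_j\ge y\}\le(1+\eta)\,\#\{s:p(s)\ge y\},$$

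where $j$ runs over the branches of $f(s)$. Integrating over $y$ yields

$$\sum_{p(s)w_j\ge p_0}(p(s)w_j)^\zeta\le(1+\eta)\sum_{s\in U}p(s)^\zeta.$$

Let $w_*$ be the least weight. Each state with $p(s)\ge p_0/w_*$ contributes at least $(1+2\eta)p(s)^\zeta$ on the left, and $s_0$ is such a state, with $p(s_0)=1$. Therefore $\eta\le2|U|(p_0/w_*)^\zeta$. The right side tends to zero, which proves the claim.

By Lemma 7, all but $o(N)$ states have $z\ge B/2$. Each state of $U$ is reached by a path of length $O(\log N)$ and probability at least $p_0$. Summing (4.10) over these lengths gives $\eta'Np_0B/4=O(\log^3N)$. This is false, since $Np_0B=N^{c/2}$.

Uniqueness holds almost surely; compare [15]. Let $h$ and $\tilde h$ be two different solutions. Both have $\gamma=J^*$. The set where $h-\tilde h$ is largest is closed under the policy of $h$, and the set where it is smallest is closed under the policy of $\tilde h$. So two disjoint recurrent classes have the same mean return. Given $Q$, this is one of finitely many events of probability zero. ∎

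PROOF OF THEOREM 2. Property (P1) follows from Lemmas 5 and 7. Lemmas 6, 7 and 8 give $EJ^*\to\gamma$.

*The rest of* (P2). The noises are continuous functions of $\gamma_x$ and of the values of $x$ on adjacent levels. So it suffices to treat a continuous function $G$ of the values of $x$, with $0\le G\le1$. Let $\bar G(x,\sigma)$ be its average over $S_i$.

Take any sequence of arrays $x\in\mathcal X$, and unfold under $\Pr_x$ from a uniform state of $S_i$. By Lemma 7, $\lambda_{x,i,a}$ converges uniformly to the positive density of $X(o,a)$, and the root vector converges in law to $X(o,\cdot)$. By (4.9) and Bayes' formula, the vectors at the successors of a pair with value $y$ converge in law to the vectors at the children on the tree, conditioned on $X(o,a)=y$. This holds locally uniformly in $y$.

The density (4.9) is bounded for bounded $y$, so the probability of a repeated state tends to zero. On the tree, the vectors $X(v,\cdot)$ form a Markov process from the root downwards with exactly these conditional laws. By induction on the levels, the $\Pr_x$-mean of $\bar G$ tends to $E_iG$, uniformly over $\mathcal X$.

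Fix $\eta\in(0,1)$. By Markov's inequality, for large $N$ the set $\{\sigma:\bar G\le E_iG+\eta\}$ has $\Pr_x$-probability at least $\eta/4$. Let $\mathcal E$ be the event that $\sigma$ differs in more than $N^{9/10}$ rows from every member of this set. The rows are independent under $\Pr_x$, so the bounded difference inequality gives $\Pr_x(\mathcal E)\le(4/\eta)\exp(-N^{4/5}/(nK))$.

By Lemma 6, w.h.p. the actual pair $(x,\sigma)$ is not in $\mathcal E$. By Lemma 4 (i), changing $N^{9/10}$ rows affects a fixed number of levels of the unfolding for only $o(N)$ starting states. Thus w.h.p. $\bar G\le E_iG+2\eta$. The same argument for $1-G$ completes (P2).

*Property* (P3). By Lemmas 6 and 7, w.h.p. $f'$ uses each action on a fraction of its class that is bounded away from zero. Condition on such an estimate, with $\max|\xi'|\le\log N$.

At each step, with probability $\varepsilon$, the chain $M$ restarts from the uniform law on some class. By (A), the mean time until a restart from $u_1$ is bounded uniformly over initial states. Let $W(s)$ be the expected sum of $F-\bar dF$ before that time. Then $\max|W|=O(\log N)$ and, by regeneration, $F-\bar dF=W-MW$. Since $d$ is invariant for $Q_{f'}$, for every $t$ we have

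$$dF-\bar dF=d\chi=dQ_{f'}^t\chi,\qquad\chi=(Q_{f'}-M)W.$$

The variables $\chi(s)$ are independent, centred and $O(\log N)$, and $\chi(s)$ depends only on the true row $(s,f'(s))$.

Take $t=\lceil(\log\log N)^2\rceil$, and reveal the true $f'$-paths of length $t$ from a state $s$. If no state is repeated, $Q_{f'}^t\chi(s)$ is a weighted sum of unrevealed variables whose squared weights total at most $\kappa^t$. By Hoeffding's inequality, w.h.p. it is at most $1/\log N$ in absolute value for all such $s$. The unconditional expected number of other states is at most $N^{o(1)}$, and by Lemma 4 (iii) each has $d$-mass at most $N^{-c_0}$. Hence $E|dF-\bar dF|\to0$.

The proof of Theorem 1 now applies. ∎

COROLLARY. *Let there be one class, with at least two actions, $m=0$, and $b\ge2$ equal weights. For all $\alpha,\varepsilon\in(0,1]$,*

$$L(0,\varepsilon)=\varepsilon\lim EJ^*,\qquad L(\varepsilon,0)\le\frac{\alpha^2}{b-(1-\varepsilon)\alpha^2}\,L(0,\varepsilon).$$

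PROOF. Here $r=\xi$, so the rate $\delta$ multiplies $EJ(f')$ by $1-\delta$. This gives the first formula, and also $L(\varepsilon,\varepsilon)=(1-\varepsilon)L(\varepsilon,0)+L(0,\varepsilon)$. Now apply part (ii) of Theorems 1 and 2 with $\theta=\alpha^2/b$. ∎

For instance, take ten successors in the average case. In the limit, a policy computed from the right returns and entirely wrong transitions earns at least nine tenths of the optimal return. With the right transitions and entirely wrong returns, its expected return is zero.

## § 5. Examples (A Purchase Problem, and Rare Returns).

In the first example a buyer chooses one of two cars and then keeps it for ever. Class 1 has two actions, class 2 has one action, and $m=0$. Every action has the same weights $w_1,\dots,w_b$, and all branches lead to class 2.

THEOREM 3. *In the purchase problem, for all $\alpha<1$, all weights and all $\varepsilon\in(0,1]$,*

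$$L(\varepsilon,0)=\theta L(\varepsilon,\varepsilon)>0.$$

*If $\theta>1/2$, then $D(\varepsilon,0)>D(0,\varepsilon)$ for all sufficiently small $\varepsilon>0$.*

PROOF. Every $Y(v,a)$ is normal with variance exactly $\theta\tau$, so (4.6) is an equality. In $\langle\xi\rangle$ every pair contributes a non-negative amount, and the two root actions of class 1 contribute a positive amount. This gives the first assertion.

The only decision is the sign of $X(o,1)-X(o,2)$ in class 1. This variable is normal with variance $2\tau$. The noise of a pair $e=(v,a)$ of depth $t$ enters it with coefficient $\pm\ell_e$, where $\ell_e=\alpha^tp(v)$ and $\sum_e\ell_e<\infty$.

Given the positions of the errors, the true and estimated differences are jointly normal. If $z$ is the part of the variance that they do not share, their signs differ with probability $g(z)=\pi^{-1}\arccos(1-z/(2\tau))$. On $[0,2\tau]$ the function $g$ is strictly increasing, concave and $O(\sqrt z)$.

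A wrong return at $e$ adds $\ell_e^2$ to $z$. By subadditivity of $g$,

$$D(0,\varepsilon)\le\frac\varepsilon2\sum_eg(\ell_e^2).$$

A wrong row at $e$ forces $z\ge\theta\tau\ell_e^2$. Considering exactly one wrong row in a large finite set of pairs, we obtain

$$\liminf_{\varepsilon\to0}\frac{D(\varepsilon,0)}\varepsilon\ge\frac12\sum_eg(\theta\tau\ell_e^2).$$

If $\theta>1/2$, then $\theta\tau>1$, and the second sum exceeds the first. ∎

Thus, in the discounted case, the inequality $D(\varepsilon,0)\le D(0,\varepsilon)$ holds for all $\varepsilon$ and all skeletons with a given $\kappa$ if and only if $\alpha^2\kappa\le1/2$.

The second example shows that the bound on the loss needs a condition on the law of the returns, however diffuse the transitions are.

THEOREM 4. *Take one class with $K\ge2$ actions and arbitrary weights, and let $1/K<\alpha<1$ and $0<\varepsilon<1$. Let each return be $1$ with probability $\rho$ and $0$ otherwise, independently, and let wrong returns be redrawn from this law. As $N\to\infty$ and then $\rho\to0$, both the upper and the lower limits satisfy*

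$$L_N(\varepsilon,0)/EJ^*\to1,\qquad L_N(0,\varepsilon)/EJ^*\to\varepsilon.$$

Since no loss exceeds $EJ^*$ here, the conclusion of Theorem 1 (ii) fails for small $\rho$.

PROOF. Let $\Psi(\alpha)$ be $1-\alpha$ times the expected optimal discounted return on the tree. The arguments of Lemma 3 for the limit of $EJ^*$ and for (P3) apply to bounded returns. Hence $EJ^*\to\Psi(\alpha)$ and $L_N(0,\varepsilon)\to\varepsilon(\Psi(\alpha)-\rho)$. With one class, $\bar d$ is the occupation measure of $f'$ in the estimate for the discount factor $\beta=\alpha(1-\varepsilon)$. So

$$\liminf_NL_N(\varepsilon,0)\ge\Psi(\alpha)-\Psi(\beta).$$

The numbers $p(v)$, summed over the pairs of depth $t$, total $K^{t+1}$. Steering towards a unit return of that depth, when there is one, gives $\liminf_{\rho\to0}\Psi(\alpha)/\rho\ge(1-\alpha)\alpha^tK^{t+1}$ for every $t$. As $\alpha K>1$, we have $\Psi(\alpha)/\rho\to\infty$.

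On the other hand, the expected return at time $t$ is at most $K^{t+1}\rho$ under any policy. Splitting the sum at time $k$ gives

$$\Psi(\beta)\le kK^k\rho+\frac{(1-\varepsilon)^k}{1-\alpha}\Psi(\alpha).$$

Letting $\rho\to0$ and then $k\to\infty$ shows that $\Psi(\beta)/\Psi(\alpha)\to0$. ∎
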